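# The Value of Leadership in Congestion Games: Tight Bounds for Common Polynomial Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a player of a congestion game gains by becoming its leader. The *value of leadership* is the ratio between her cost in her best pure Nash equilibrium and her cost in an optimistic Stackelberg equilibrium, where she commits to a mixed strategy and the followers answer with a pure equilibrium. We assume that all players have the same cost functions, and that these are non-zero polynomials with non-negative coefficients and degree at most a fixed $d\ge1$.

For singleton games with $T$ classes of followers, the supremum of the value is $1$ if $T=1$ and exactly $2^{dT}$ if $T\ge2$. For singleton games with $n$ players, it is $(1+o(1))\rho(n)^d$, where
$$\rho(n)=2^{\sqrt{2\log_2 n}-1/2}.$$
The same function is the approximation threshold for the leader's optimal cost. Every pure Nash equilibrium is a $(1+o(1))\rho(n)^d$-approximation, while a factor $(1-\epsilon)\rho(n)^d$ is NP-hard for every $\epsilon>0$. If followers' actions may contain two resources, both the supremum and the threshold become asymptotic to $n^d$.

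## 1 Introduction

The leader of a Stackelberg game announces a possibly mixed strategy before the other players, her followers, choose theirs [Conitzer and Sandholm, 2006; von Stengel and Zamir, 2010]. In an *optimistic Stackelberg equilibrium* (OSE), she chooses it optimally on the assumption that the followers will play the Nash equilibrium (NE) she likes best. In a *congestion game* (CG), the leader models a user with priority over the others.

For singleton CGs, in which an action is one resource, the complexity of finding an OSE depends on how much the players differ. With symmetric players and monotonic costs, a pure commitment is optimal and easy to find [Marchesi et al., 2018]. With arbitrary action sets, the problem is not in Poly-APX unless P = NP, even if the leader and the followers have the same monotonic costs [Castiglioni et al., 2019]. Marchesi, Castiglioni, and Gatti [2019] introduce the intermediate case of $T$ classes of followers. They find an optimal pure commitment in polynomial time for fixed $T$, and they prove that finding an optimal mixed one is NP-hard for $T=4$. They also show inapproximability for actions of two resources.

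These results do not say how much is at stake. How much does a leader lose if she uses the tractable pure commitment, or if she does not lead at all? Nor do they cover affine or polynomial costs, since the inapproximability proofs use resources whose cost jumps by an unbounded factor when a second user arrives.

### Original Contributions

We answer these questions when all players have the same costs and these grow at most like a polynomial of fixed degree $d$. Let $\rho(n)=2^{\sqrt{2\log n}-1/2}$, with all logarithms in base two. This function grows faster than any power of $\log n$ and more slowly than any positive power of $n$.

| Games | Supremum of the value of leadership | Approximating the leader's OSE cost |
|---|---|---|
| Singleton, one class | $1$ | exact in polynomial time |
| Singleton, $T\ge2$ classes | $2^{dT}$ | $2^{dT}$ in polynomial time, also for non-fixed $T$ |
| Singleton, $n$ players | $(1+o(1))\rho(n)^d$ | $(1+o(1))\rho(n)^d$ in polynomial time; $(1-\epsilon)\rho(n)^d$ is NP-hard |
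| Actions of size at most two, $n$ players | $(1-o(1))n^d$ | $n^d$ in polynomial time; $(1-\epsilon)n^d$ is NP-hard |

The same suprema hold for the ratio between optimal pure and optimal mixed commitments.

The third row is our main result. Leadership can be worth a super-polylogarithmic factor even with linear costs. Yet, unless P = NP, no efficient algorithm improves on the worst-case guarantee of an arbitrary pure NE, even in the leading constant.

## 2 Related works

Letchford et al. [2014] introduce the value of commitment and the mixed-versus-pure commitment ratio, and we use cost versions of these measures. As we recall, they also obtain bounds polynomial in the number of players for atomic routing. We therefore claim no novelty for the magnitude $n^d$ in Section 6, whose contribution is the matching hardness. Our one-class result is a mild variant of the optimality of pure commitments in symmetric games [Marchesi et al., 2018; Castiglioni et al., 2019].

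Other works measure the effect of a leader on the *social* cost [Roughgarden, 2004; Goldberg and Polpinit, 2007], whereas we measure her own cost.

Several of our tools come from the study of selfish load balancing. Counting players in layers of increasing size is the method of Czumaj and Vöcking [2007] and Gairing et al. [2006], who obtain sub-logarithmic bounds for the maximum cost in pure equilibria. We define the layers by the ratio between each player's costs in two equilibria, which gives a different growth rate. Trees whose nodes are resources and whose edges are players appear in Caragiannis et al. [2011]. Minimizing the potential of Rosenthal [1973] by a minimum-cost flow is due to Fabrikant et al. [2004].

## 3 Preliminaries

We use the model of Marchesi et al. [2019]. A *Stackelberg congestion game* (SCG) has $n$ players, namely a leader $\ell$ and a set $F$ of followers, and a set $R$ of resources. Each player $p$ has an explicitly listed set $A_p$ of actions, which are non-empty subsets of $R$. She pays the sum of the costs of the resources in her action.

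In a *singleton* SCG (SSCG), every action is one resource. A $T$-*class* SSCG has its followers partitioned into $T$ classes, those of class $t$ having the same action set $A_t$. The set $A_\ell$ is unrelated to the classes.

**Definition 1.** Fix an integer $d\ge1$. An SCG has *degree* $d$ if every resource $i$ has one cost function $c_i$ for all players and, on the positive integers, $c_i(x)$ is positive and non-decreasing and $c_i(x)/x^d$ is non-increasing.

Every non-zero polynomial of degree at most $d$ with non-negative coefficients qualifies. Our upper bounds need only Definition 1, and our lower bounds use only such polynomials.

Let $\alpha$ be a mixed strategy of the leader, and let $\alpha_i$ be the probability that she uses $i$. For a followers' action profile $a$, let $\nu_i^a$ be the number of followers on $i$. When $x$ followers use $i$, each of them pays for it
$$c_i^\alpha(x)=\alpha_i c_i(x+1)+(1-\alpha_i)c_i(x).$$
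The leader pays $\sum_i\alpha_i c_i(\nu_i^a+1)$. For $x\ge1$, Definition 1 gives
$$c_i(x)\le c_i^\alpha(x)\le c_i(x+1),\qquad c_i^\alpha(x+1)\le 2^d c_i^\alpha(x).\tag{1}$$

We call $(\alpha,a)$ *stable* if no follower gains by changing her action. In a stable profile of an SSCG,
$$\text{each follower $p$ pays at most }c_i^\alpha(\nu_i^a+1)\text{, for every }i\in A_p.\tag{2}$$
By monotonicity, this includes the resource she is using. For each $\alpha$, any minimizer $a$ of Rosenthal's potential
$$\Phi^\alpha(a)=\sum_{i\in R}\sum_{x=1}^{\nu_i^a}c_i^\alpha(x)$$
gives a stable profile.

We compare three costs of the leader:

- $\mathrm{OPT}$ is her minimum cost over all stable profiles, *i.e.*, her cost in an OSE.
- $\mathrm{PURE}$ is her minimum cost over stable profiles in which $\alpha$ is pure.
- $\mathrm{NASH}$ is her minimum cost over pure NEs of the *simultaneous game*, in which she is an ordinary player.

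Clearly $0<\mathrm{OPT}\le\mathrm{PURE}\le\mathrm{NASH}$. The *value of leadership* is $V=\mathrm{NASH}/\mathrm{OPT}$.

Asymptotic statements refer to $n\to\infty$ with $d$ fixed. Note that $\rho(Cn)=(1+o(1))\rho(n)$ for every constant $C>0$.

## 4 Results on $T$-class SSCGs

We first show that an efficiently computable NE approximates the OSE. Excess congestion on the leader's resource can be traced along a chain of followers that meets each class at most once. In a stable profile, costs grow by a factor of at most $2^d$ at each link of this chain.

**Theorem 1.** *In a $T$-class SSCG of degree $d$, one can compute a pure NE of the simultaneous game in which the leader pays at most $2^{dT}\,\mathrm{OPT}$, and exactly $\mathrm{OPT}$ if $T=1$. The running time is polynomial even if $T$ is not fixed.*

The factor is exact as soon as there are two classes. The leader can put a small probability on resources she does not want, which is just enough to keep some followers out of them. Had these followers entered, they would have pushed others toward the resource she does want.

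**Theorem 2.** *For $T\ge2$, the suprema of $V$ and of $\mathrm{PURE}/\mathrm{OPT}$ over $T$-class SSCGs of degree $d$ both equal $2^{dT}$. This holds even with polynomial costs and $A_\ell=R$.*

For instance, with affine costs and four classes, the optimal pure commitment found by the dynamic program of Marchesi et al. [2019] loses a factor of at most $16$, and no smaller bound holds.

The proof of Theorem 1 also shows that the gain requires optimism.

**Observation 1.** *In an SSCG of degree $d$, for every $\alpha$ there is a stable profile $(\alpha,a)$ in which the leader pays at least $\mathrm{NASH}$.*

## 5 Results on General SSCGs

With no bound on the number of classes, Theorem 1 gives a factor exponential in $n$. The true factor is much smaller. Followers whose costs differ by a factor $\lambda^d$ between two stable profiles force about $\lambda$ times as many followers to have costs differing by about $(\lambda/2)^d$. Hence $n$ is at least of order $\lambda\cdot\frac\lambda2\cdot\frac\lambda4\cdots$, and inverting this product gives $\rho$.

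**Lemma 1.** *Let $(\alpha,a)$ and $(\beta,b)$ be stable profiles of an $n$-player SSCG of degree $d$. For every resource $w$,*
$$c_w(\nu_w^b+1)\le\rho(512n)^d\,c_w(\nu_w^a+1).$$

**Theorem 3.** *In an $n$-player SSCG of degree $d$, every pure NE of the simultaneous game costs the leader at most $\rho(512n)^d\,\mathrm{OPT}=(1+o(1))\rho(n)^d\,\mathrm{OPT}$.*

By Theorem 1, such an NE can be found in polynomial time. The bound is asymptotically attained.

**Theorem 4.** *For all large $n$, there is an $n$-player SSCG, whose costs are positive multiples of $x^d$, with $\mathrm{PURE}=\mathrm{NASH}=1$ and $V\ge(1-o(1))\rho(n)^d$. Its simultaneous game is solvable by iterated strict dominance.*

Such a game has a unique correlated equilibrium. Thus, the supremum remains $(1+o(1))\rho(n)^d$ if $\mathrm{NASH}$ is replaced by the leader's cost in her best mixed or correlated equilibrium.

Finally, we attach a gap version of SAT to the games of Theorem 4. This increases the number of players by only a constant factor, which does not affect $\rho$ asymptotically.

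**Theorem 5.** *For every $\epsilon\in(0,1)$, it is NP-hard to distinguish $n$-player SSCGs with $V=1$ from those with $V>(1-\epsilon)\rho(n)^d$. This holds even if all costs are positive multiples of $x^d$ and $\mathrm{PURE}=\mathrm{NASH}=1$. Hence, approximating $\mathrm{OPT}$ within $(1-\epsilon)\rho(n)^d$ is NP-hard.*

**Observation 2.** *Approximating $\mathrm{OPT}$ within $(1-\epsilon)\rho(n)^d$ remains NP-hard in SSCGs of degree $d$ whose leader has a single action. Thus, $\mathrm{PURE}$ has the same approximation threshold.*

## 6 Results on SCGs

The proofs of Lemma 1 and Theorem 3 do not use that the *leader's* actions are singletons, so they also cover leaders with arbitrary actions. For the followers, the restriction is essential.

**Theorem 6.** *In $n$-player SCGs of degree $d$, we have $V\le n^d$, and the number $\mathrm{OPT}$ can be approximated within $n^d$ in polynomial time. Conversely, the following hold even if the leader's actions are singletons, the followers' actions have size at most two, and all costs are positive multiples of $x^d$:*

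1. *The suprema of $V$ and of $\mathrm{PURE}/\mathrm{OPT}$ are $(1-o(1))n^d$.*
2. *For every $\epsilon\in(0,1)$, approximating $\mathrm{OPT}$ within $(1-\epsilon)n^d$ is NP-hard.*

## 7 Discussion and Future Works

In singleton games of degree $d$, the largest gain from leadership and the best efficient approximation factor (unless P = NP) are asymptotically the same function of $n$. The gain already appears with two classes of followers, and its supremum is multiplied by $2^d$ with each further class.

Theorem 2 compares the OSE with pure NEs and pure commitments only. We do not know whether $2^{dT}$ remains tight against mixed NEs of the simultaneous game. Future works could also consider followers who randomize after the commitment, and followers whose actions are the bases of a matroid.

## References

- I. Caragiannis, M. Flammini, C. Kaklamanis, P. Kanellopoulos, and L. Moscardelli. Tight bounds for selfish and greedy load balancing. *Algorithmica*, 2011.
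- M. Castiglioni, A. Marchesi, N. Gatti, and S. Coniglio. Leadership in singleton congestion games: What is hard and what is easy. *Artificial Intelligence*, 2019. arXiv:1808.10209.
- V. Conitzer and T. Sandholm. Computing the optimal strategy to commit to. *EC*, 2006.
- A. Czumaj and B. Vöcking. Tight bounds for worst-case equilibria. *ACM Transactions on Algorithms*, 2007.
- A. Fabrikant, C. Papadimitriou, and K. Talwar. The complexity of pure Nash equilibria. *STOC*, 2004.
- U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.
- M. Gairing, T. Lücking, M. Mavronicolas, and B. Monien. The price of anarchy for restricted parallel links. *Parallel Processing Letters*, 2006.
- P. W. Goldberg and P. Polpinit. The price of selfish Stackelberg leadership in a network game. arXiv:0711.1242, 2007.
- J. Letchford, D. Korzhyk, and V. Conitzer. On the value of commitment. *Autonomous Agents and Multi-Agent Systems*, 2014.
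- A. Marchesi, S. Coniglio, and N. Gatti. Leadership in singleton congestion games. *IJCAI*, 2018.
- A. Marchesi, M. Castiglioni, and N. Gatti. Leadership in congestion games: Multiple user classes and non-singleton actions. *IJCAI*, 2019. arXiv:1905.13108.
- R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 1973.
- T. Roughgarden. Stackelberg scheduling strategies. *SIAM Journal on Computing*, 2004.
- C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 1984.
- B. von Stengel and S. Zamir. Leadership games with convex strategy sets. *Games and Economic Behavior*, 2010.

## A Omitted Proofs

### Proof of Theorem 1 and Observation 1

*Algorithm.* For $w\in A_\ell$, let $\Phi^w$ be the potential for the pure commitment to $w$. Among its minimizers, let $b^w$ be one with the fewest followers on $w$.

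This is a minimum-cost flow problem. Each follower sends one unit through one of her resources, and each resource has unit-capacity arcs to the sink, priced by its successive non-decreasing costs. Ties are broken lexicographically by the flow through $w$.

Put $\varphi(w)=c_w(\nu_w^{b^w}+1)$. The algorithm returns $(u,b^u)$, where $u\in A_\ell$ minimizes $\varphi$.

*An exchange path.* Fix $w\in A_\ell$ and any followers' profile $a$. Write $\mu=\nu^{b^w}$ and $\nu=\nu^a$, and suppose that $\nu_w<\mu_w$. Let $\mu_{t,i}$ and $\nu_{t,i}$ count the followers of class $t$ on $i$ in the two profiles. Draw an arc $i\to j$ with label $t$ whenever $\mu_{t,i}>\nu_{t,i}$ and $\mu_{t,j}<\nu_{t,j}$.

Let $S$ be the set of resources reachable from $w$. For each $t$, we have $\sum_{i\in S}(\mu_{t,i}-\nu_{t,i})\le0$. Indeed, if one term is positive, then $S$ contains every resource with a negative term, and the sum over $R$ is zero. Since $\mu_w>\nu_w$, summing over $t$ shows that some $z\in S$ has $\mu_z<\nu_z$.

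Take a shortest path $w=v_0,v_1,\dots,v_k=z$, with labels $t_1,\dots,t_k$. A repeated label would give a shortcut, so $1\le k\le T$. For each $h$, class $t_h$ uses $v_{h-1}$ in $b^w$ and $v_h$ in $a$.

In $b^w$, move one follower of class $t_h$ from $v_{h-1}$ to $v_h$, for every $h$. This lowers the congestion of $w$ and changes $\Phi^w$ by $c_z(\mu_z+1)-\varphi(w)$. By the choice of $b^w$, the change is positive. Therefore
$$c_w(\nu_w+2)\le\varphi(w)<c_z(\mu_z+1)\le c_z(\nu_z).\tag{3}$$

*Equilibrium.* Let $a$ minimize $\Phi^\alpha$ for some $\alpha$, and suppose that $\nu_w<\mu_w$. Performing the reverse moves in $a$ changes $\Phi^\alpha$ by
$$c_w^\alpha(\nu_w+1)-c_z^\alpha(\nu_z)\le c_w(\nu_w+2)-c_z(\nu_z)<0,$$
a contradiction. Thus $c_w(\nu_w^a+1)\ge\varphi(w)\ge\varphi(u)$ for every $w\in A_\ell$.

Taking $a=b^u$ shows that the leader has no profitable deviation from $(u,b^u)$, so this profile is an NE. For general $\alpha$, the leader pays at least $\varphi(u)\ge\mathrm{NASH}$ in $(\alpha,a)$, which proves Observation 1.

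*Approximation.* Now let $(\alpha,a)$ be an OSE. Some $w$ in the support of $\alpha$ has $c_w(\nu_w+1)\le\mathrm{OPT}$. If $\mu_w\le\nu_w$, then $\varphi(u)\le\varphi(w)\le\mathrm{OPT}$.

Otherwise, take the exchange path. For $h\ge1$, a follower of class $t_h$ pays $y_h=c_{v_h}^\alpha(\nu_{v_h})$ and could move to $v_{h-1}$. By (1) and (2), $y_1\le c_w(\nu_w+2)$, and $y_h\le2^dy_{h-1}$ for $h\ge2$. By (3),
$$\varphi(u)\le\varphi(w)<y_k\le2^{d(k-1)}c_w(\nu_w+2)\le2^{dT}\,\mathrm{OPT}.$$
For $k=1$, this contradicts the first inequality in (3). Hence, if $T=1$, only the case $\mu_w\le\nu_w$ occurs. ∎

### Proof of Theorem 2

Theorem 1 gives the upper bound. It remains to build games in which $\mathrm{PURE}/\mathrm{OPT}$ approaches $2^{dT}$.

*Mapping.* Fix $\epsilon>0$, and then a sufficiently small $\eta>0$. For $0\le j\le T$, put $q_j=2^{T-j}$ and $\gamma_j=1+j\eta^T$. Let $m_0=1$ and $m_j=q_{j-1}m_{j-1}$.

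- The resources form layers $R_0=\{w\},R_1,\dots,R_T$, with $|R_j|=m_j$.
- For $1\le j\le T$, class $j$ has $m_j$ followers and action set $R_{j-1}\cup R_j$. Moreover, $A_\ell=R$.
- We set $c_w(x)=\big(\frac{x+\epsilon}{q_0+\epsilon}\big)^d$, and $c_i(x)=\gamma_j(x/q_j)^d$ for $i\in R_j$ with $j\ge1$.

All costs are strictly increasing, and a resource of $R_j$ costs $\gamma_j$ at congestion $q_j$.

*Pure commitments.* Consider a stable profile with a pure leader, and count her in the congestion. We show by downward induction on $j$ that every player on $R_j$ pays at least $\gamma_j$. This holds for $j=T$, since $q_T=1$.

Assume that it holds for some $j\ge1$, and suppose that a resource of $R_{j-1}$ has congestion below $q_{j-1}$. By (2), every follower of class $j$ pays at most $\gamma_{j-1}<\gamma_j$. She therefore uses a resource of $R_{j-1}$ whose congestion is at most $q_{j-1}$. These resources hold at most $q_{j-1}m_{j-1}-1<m_j$ players, a contradiction.

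This completes the induction, so $\mathrm{PURE}\ge1$.

*A mixed commitment.* Let $\alpha_i=\eta^j$ for $i\in R_j$ with $j\ge1$, and put the remaining probability on $w$. Place one follower of class $j$ on each resource of $R_j$. As $\eta\to0$, she pays $q_j^{-d}(1+O(\eta^j))$. Moving within $R_j$ raises her cost. Moving to $R_{j-1}$ does not help either:

- If $j\ge2$, she would pay $\gamma_{j-1}q_j^{-d}\big(1+\eta^{j-1}((3/2)^d-1)\big)\ge q_j^{-d}(1+\eta^{j-1}/2)$.
- If $j=1$, her cost on $w$ tends to $\big(\frac{2+\epsilon}{q_0+\epsilon}\big)^d$. This exceeds $(2/q_0)^d=q_1^{-d}$, because $q_0\ge4$.

The profile is thus stable for small $\eta$. The leader's cost tends to $c_w(1)=\big(\frac{1+\epsilon}{2^T+\epsilon}\big)^d$. Letting $\epsilon\to0$ finishes the proof. ∎

In the next proofs, we write $H(x)=x(x+1)/2$. Note that $H(x)-H(x-1)=x$ and $H(x)+\frac18=\frac12(x+\frac12)^2$.

### Proof of Lemma 1

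Write $\nu=\nu^a$, $\mu=\nu^b$, $x_i=\max\{\nu_i,1\}$, and $g_i=c_i^{1/d}$. Then $g_i$ is non-decreasing and $g_i(x)/x$ is non-increasing. Let $P(\lambda)$ be the set of followers whose cost in $(\beta,b)$ is at least $\lambda^d$ times their cost in $(\alpha,a)$.

**Claim.** *Let $\lambda>2$. Suppose that a resource $i$ and a number $u$ satisfy*
$$g_i(x_i)\le u,\qquad c_i^\alpha(\nu_i+1)\le(2u)^d,\qquad g_i(\mu_i+2)\ge\lambda u.$$
*Then $\mu_i\ge(\lambda-2)x_i$, and every follower who uses $i$ in $b$ belongs to $P(\frac{\lambda-2}{2})$.*

To prove the claim, note that $g_i(\mu_i+2)\ge\lambda g_i(x_i)$. Monotonicity gives $\mu_i+2>x_i$, and the growth condition then gives $\mu_i+2\ge\lambda x_i$. Hence $\mu_i\ge(\lambda-2)x_i>0$, and
$$g_i(\mu_i)\ge\frac{\mu_i}{\mu_i+2}\,g_i(\mu_i+2)\ge\Big(1-\frac2\lambda\Big)\lambda u=(\lambda-2)u.$$
A follower who uses $i$ in $b$ thus pays at least $((\lambda-2)u)^d$ there. By (2), she pays at most $(2u)^d$ in $(\alpha,a)$. This proves the claim.

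*Counting the layers.* Let $\lambda_0=g_w(\mu_w+1)/g_w(\nu_w+1)$. We must show that $\lambda_0\le\rho(512n)$. Since $\rho(512)>8$, we may assume that $\lambda_0\ge8$. Define $\lambda_{j+1}=(\lambda_j-2)/2$, so that $\lambda_j=(\lambda_0+2)/2^j-2$.

By (1), the claim applies to $w$ with $\lambda=\lambda_0$ and $u=g_w(\nu_w+1)$. It gives $|P(\lambda_1)|\ge\lambda_0-2$.

Next, let $j\ge1$ and $\lambda_j>2$, and let $i$ be a resource that some $p\in P(\lambda_j)$ uses in $a$. By (1) and (2), $p$ pays at most $c_i(\mu_i+2)$ in $(\beta,b)$. Together with (1), this shows that the claim applies to $i$ with $\lambda=\lambda_j$ and $u=c_i^\alpha(\nu_i)^{1/d}$. The numbers $\nu_i$ of these resources sum to at least $|P(\lambda_j)|$. Therefore
$$|P(\lambda_{j+1})|\ge(\lambda_j-2)\,|P(\lambda_j)|.$$

*Solving the recurrence.* Put $L=\log\lambda_0$ and $J=\lfloor L\rfloor-3\ge0$. For $0\le j\le J$,
$$\lambda_j-2>2^{L-j}-4\ge2^{L-j}\big(1-2^{j-J-1}\big)>0.$$
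We have $\prod_{s\ge1}(1-2^{-s})>1/4$ and $2\le L-J-1<3$, so
$$n>|P(\lambda_{J+1})|\ge\prod_{j=0}^J(\lambda_j-2)>\tfrac14\,2^{H(L)-H(L-J-1)}>2^{H(L)-8}.$$
Thus $(L+\frac12)^2<2\log n+18=2\log(512n)$, which means that $\lambda_0<\rho(512n)$. ∎

### Proof of Theorem 3

Let $(\alpha,a)$ be an OSE, and let $(\beta,b)$ be a pure NE of the simultaneous game. Both are stable. In the NE, the leader cannot gain by deviating to $\alpha$, so she pays at most $\sum_i\alpha_ic_i(\nu_i^b+1)$. By Lemma 1, this is at most $\rho(512n)^d\,\mathrm{OPT}$. ∎

### Proof of Theorem 4

*Mapping.* Given an integer $s\ge3$, let $k=\lceil\log s\rceil\ge2$ and $q_j=\lceil s/2^j\rceil+1$ for $0\le j\le k$. Write $q=q_0=s+1$. Then $q_k=2$ and $q_{j-1}+1\le2q_j$, so
$$\frac{2}{q_{j-1}}\ge\Big(1+\frac1q\Big)\frac1{q_j}.\tag{4}$$

Take a tree with root $w$ in which each node of depth $j\le k$ has $q_j-1$ children. Let $K$ be the number of leaves, which have depth $k+1$. Put
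$$\tau=\frac1{4kq},\qquad\gamma_j=1+j\tau,\qquad\eta=\frac{\tau}{2^{d+1}Kq^d}.$$
The game $\Gamma(s)$ is defined as follows.

- Every node is a resource. A node of depth $j\le k$ costs $\gamma_j(x/q_j)^d$, and a leaf costs $\gamma_1x^d$.
- Every non-root node has an *owner*, a follower who chooses between that node (her *home*) and its parent.
- Every leaf has an *intruder*, a follower who chooses between that leaf and a private resource of cost $\gamma_1(2^d+\eta)x^d$.
- The leader may use the root or any leaf.

*Size.* Let $L=\log s$. Using $\lceil y\rceil\le ye^{1/y}$, $\sum_{j<k}2^j/s<2$, and $H\ge-\frac18$, we get
$$K=\prod_{j=0}^{k-1}\lceil s/2^j\rceil\le e^2\,2^{H(L)-H(L-k)}\le8\cdot2^{(L+1/2)^2/2}.$$
Consequently,
$$s\le\rho(y)\quad\Longrightarrow\quad K\le8y.\tag{5}$$
The last two levels have $K$ nodes each, and every earlier level is at most half as large as the next. The tree thus has fewer than $3K$ nodes, and the game has at most $4K$ players.

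*A mixed commitment.* The leader puts probability $\eta$ on each leaf and the rest on the root. Owners stay home, and intruders use their private resources. This profile is stable:

- An intruder would pay $\gamma_1(2^d+\eta(3^d-2^d))\ge\gamma_1(2^d+\eta)$ on her leaf.
- A leaf owner pays at most $\gamma_1+2^{d+1}\eta\le\gamma_2$, and would pay $\gamma_k\ge\gamma_2$ on the parent.
- An owner of depth $1\le j\le k$ pays at most $(1+\frac1{4q})q_j^{-d}$. The parent has another user with probability at least $1-K\eta\ge1-\frac1{4q}$. By (4), she would pay at least $(1-\frac1{4q})(1+\frac1q)q_j^{-d}\ge(1+\frac1{2q})q_j^{-d}$ there.

Hence
$$\mathrm{OPT}\le q^{-d}+K\eta\,\gamma_12^d\le(1+\tau)q^{-d}.\tag{6}$$

*The cascade.* Exactly $q_j$ players have access to a node of depth $j\le k$, so it never costs more than $\gamma_j$.

Let $1\le j\le k$, and suppose that all owners of depth $j+1$ use their parents. An owner of depth $j$ would then pay $\gamma_j$ at home and at most $\gamma_{j-1}$ on her parent, so she strictly prefers the parent. By induction, once all leaf owners leave home, all owners do. The root then has $q-1$ followers and costs the leader exactly $1$.

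*The simultaneous game.* The root costs at most $1$ and a leaf costs more than $1$, so the root is strictly dominant for the leader. Given this, each intruder strictly prefers her leaf, where she pays at most $\gamma_12^d$. Each leaf owner then strictly prefers the parent, because $\gamma_12^d>\gamma_k$. The cascade follows.

Iterated strict dominance thus leaves one profile, in which the leader pays $1$. The same reasoning applies after a pure commitment to the root, so $\mathrm{PURE}=\mathrm{NASH}=1$.

Given a large $n$, take $s=\lfloor\rho(n/32)\rfloor$. By (5), there are at most $n$ players, and we add followers with only a private resource to reach $n$. By (6), $V\ge q^d/(1+\tau)=(1-o(1))\rho(n)^d$. ∎

### Proof of Theorem 5 and Observation 2

We use the following consequence of the PCP theorem [Feige, 1998, Proposition 2.1.2]. Consider formulas with three literals per clause and five occurrences per variable. For some $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a $\delta_0$ fraction of the clauses.

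As in Tovey [1984], replace the five occurrences of each variable by five new variables, joined by a cycle of five implications. This preserves satisfiability and multiplies the number of clauses by four. An assignment falsifying $u$ clauses of the new formula yields one falsifying at most $5u$ original clauses, by making each cycle constant.

We may thus start from a formula with $M$ clauses of size at most three, in which *each literal occurs at most twice*. Either it is satisfiable, or every assignment falsifies at least $\delta M$ clauses, where $\delta=\delta_0/20$. By taking disjoint copies, we may assume that $M$ exceeds any given constant.

*Mapping.* Choose an integer $s$ with $\rho(\delta M/24)-2\le s\le\rho(\delta M/24)$, and build $\Gamma(s)$. By (5), $K\le\delta M/3$. Add the following:

- For each occurrence of a literal, a resource of cost $\gamma_1(2x)^d$.
- For each pair of opposite occurrences of a variable, a *conflict follower*, who chooses between the two.
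- For each clause, a *clause follower*, who may use any occurrence in her clause or any leaf of the tree.

The construction takes polynomial time. Each occurrence is available to at most two conflict followers, so there are at most $3M$ of them. Hence $M\le n\le4K+4M\le6M$, and $q=(1-o(1))\rho(n)$.

*Pure commitments.* Take a stable profile in which the leader is on the root with probability one. A leaf owner at home pays at most $\gamma_k<2$, so she must be alone. But then her intruder would enter. Thus all leaf owners leave home, and the cascade makes the leader pay $1$. Since leaves cost more than $1$, we have $\mathrm{PURE}=\mathrm{NASH}=1$ for every formula.

*If.* Suppose that the formula is satisfiable. The players of $\Gamma(s)$ use the profile that gives (6). Put each clause follower on a true occurrence in her clause, and each conflict follower on her false occurrence.

While some conflict follower shares her resource and her other resource is empty, move her there. Every move increases the number of occupied resources, so this process ends. Throughout, clause followers are alone and occurrences have congestion at most two.

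At the end, a conflict follower is either alone, or has congestion two and an occupied alternative. In both cases she cannot gain by moving. A clause follower pays $\gamma_12^d$, and every occurrence or leaf would cost her at least as much. The other followers are unaffected.

The profile is therefore stable, and $V\ge q^d/(1+\tau)>(1-\epsilon)\rho(n)^d$ for large $M$.

*Only if.* Suppose that every assignment falsifies at least $\delta M$ clauses, and let $(\alpha,a)$ be any stable profile. Consider the occurrences on which a clause follower is alone. No two of them are opposite, because their conflict follower uses one of the two. Some assignment makes all of them true, so at least $\delta M$ clause followers are *not* alone on an occurrence.

Assume that the owner of a leaf $i$ is at home. She pays at most $\gamma_k<\gamma_12^d$, so $\nu_i^a=1$ and $\alpha_i<1$. By (2), every clause follower pays at most $c_i^\alpha(2)<\gamma_13^d$.

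Thus no clause follower shares an occurrence, which would cost at least $\gamma_14^d$. Also, no leaf holds three clause followers. It follows that $\delta M\le2K$, contradicting $K\le\delta M/3$.

Hence all leaf owners leave home, and the cascade occurs whatever $\alpha$ is. Every action of the leader costs her at least $1$, so $\mathrm{OPT}=1$ and $V=1$. This proves Theorem 5.

For Observation 2, delete the intruders and set $A_\ell=\{w\}$. The *If* part holds with $\eta=0$, and the *Only if* part does not use the intruders. ∎

### Proof of Theorem 6

Let $B=\min_{A\in A_\ell}\sum_{i\in A}c_i(1)$. The leader always pays at least $B$. A minimizing action costs her at most $n^dB$, whatever the followers do. Hence $B\le\mathrm{OPT}\le\mathrm{NASH}\le n^dB$, which proves both upper bounds.

For the lower bounds, we replace the tree by a chain.

*Mapping.* Given $q\ge2$, put $\kappa_j=q+3-j$ for $1\le j\le q$, and $\eta=1/(2^d\kappa_1q^{d+1})$.

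- Resource $w$ costs $(x/q)^d$. For $1\le j\le q$, resource $r_j$ costs $\kappa_jx^d$.
- For $j<q$, follower $p_j$ chooses between $\{r_j\}$ and $\{r_{j+1},w\}$. Follower $p_q$ has only the action $\{r_q\}$.
- An intruder chooses between $r_1$ and a private resource of cost $\kappa_1(2^d+\eta)x^d$.
- The leader chooses between $w$ and $r_1$.

*A mixed commitment.* Let $\alpha_{r_1}=\eta$, place each $p_j$ on $r_j$, and place the intruder on her private resource. As before, the intruder does not deviate. For $j<q$, follower $p_j$ pays at most $\kappa_j+1\le2^d\kappa_{j+1}$, so she does not deviate either. The leader pays at most $q^{-d}+\eta\kappa_12^d=(1+1/q)q^{-d}$.

*The cascade.* For $j<q$, the second action of $p_j$ never costs more than $2^d\kappa_{j+1}+1<2^d\kappa_j$. She therefore takes it whenever another player uses $r_j$ with certainty. Thus, if $p_1$ leaves $r_1$ in a stable profile, then all of $p_1,\dots,p_{q-1}$ use $w$, and $w$ costs the leader $1$.

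The leader pays at most $1$ on $w$ and more than $1$ on $r_1$. After a pure commitment to $w$, the intruder enters $r_1$ and starts the cascade. So $\mathrm{PURE}=\mathrm{NASH}=1$. Since $n=q+2$, this proves part 1.

*Hardness.* Take a formula as in the previous proof, with $\delta M>2$, and let $q=M^2$. Add its occurrence resources, conflict followers, and clause followers, with $r_1$ as the only leaf and $\kappa_1$ in place of $\gamma_1$. Then $n\le q+2+4M$, so $q=(1-o(1))n$.

If the formula is satisfiable, the placement in the *If* part extends the mixed commitment above to a stable profile. Hence $\mathrm{OPT}\le(1+o(1))n^{-d}$.

Otherwise, suppose that $p_1$ uses $r_1$ in a stable profile. She pays less than $2^d\kappa_1$, so she is its only follower and $\alpha_{r_1}<1$. The *Only if* argument with $K=1$ gives $\delta M\le2$, a contradiction. The cascade therefore occurs in every stable profile, and $\mathrm{OPT}=1$. This proves part 2. ∎
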